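\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,framed,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{flushleft}
{\huge\bfseries Conditionally Instance-Optimal Dynamic Programming in Trees of Known Shape in the MPC Model\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quotation}
\noindent\textbf{Abstract.}\hspace{1em}
Dynamic programming in a tree with $n$ nodes and diameter $D$ takes $O(\log D)$ rounds in the massively parallel computation model (MPC) with $O(n^\delta)$ words per machine [Gupta et al., SPAA'23]. This is conditionally optimal for the worst trees of diameter $D$. We give upper and lower bounds for \emph{every individual tree}, for algorithms that know the tree up to isomorphism but do not know its node identifiers or input values.

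Let $\rho_W(T)$ be the largest $r$ such that the tree $T$ contains $W$ disjoint isomorphic balls of radius $r$. For every small constant $\varepsilon>0$ we prove the following.
\begin{enumerate}
\item After one run of $O(\log D)$ rounds on any copy of $T$, a deterministic algorithm handles every isomorphic copy in $O(\log(2+\rho_W(T)))$ rounds, where $W=\lceil n^{\delta-\varepsilon}\rceil$. It uses $O(n^{1+\varepsilon})$ total memory and solves all problems covered by the framework of Gupta et al.
\item Assume the two-cycle conjecture for non-uniform algorithms. Then for every $T$, maximum-weight independent set needs $\Omega(\log(2+\rho_W(T)))$ rounds, where $W=\lceil n^{\delta+\varepsilon}\rceil$. This holds even for algorithms that are designed for $T$ alone and use polynomially many machines.
\end{enumerate}
Under the conjecture, our algorithm is therefore optimal on every tree, up to a constant factor in rounds and a factor $n^{2\varepsilon}$ in local memory. Under the same conjecture, a uniformly random tree takes $\Theta(\log\log n)$ rounds if its shape is known, and $\Theta(\log n)$ rounds if it is not.
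\end{quotation}

\section{Introduction}

This work asks which trees are hard to process in a massively parallel setting. We consider the tasks that Gupta, Latypov, Maus, Pai, S\"arkk\"a, Studen\'y, Suomela, Uitto, and Vahidi~\cite{gupta} collect under the name \emph{dynamic programming problems}, for example:
\begin{itemize}
\item optimization problems such as maximum-weight independent set (MaxIS),
\item aggregation of values over subtrees or along root paths,
\item evaluation of expressions and validation of tree-structured documents.
\end{itemize}
The known round bounds for these tasks depend on the size or the diameter of the tree, and the known lower bounds concern particular families of inputs. We fix an arbitrary tree and ask how fast the best algorithm \emph{for that tree} can be.

\subsection{Setting: MPC Model with a Known Shape}

In the MPC model~\cite{ksv}, an input of $O(n)$ words is spread over machines with $O(n^\delta)$ words of local memory each, for a constant $0<\delta<1$. A word has $O(\log n)$ bits. In a round, each machine computes locally and then sends and receives $O(n^\delta)$ words. We charge every algorithm at least one round.

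\begin{definition}[shape]
A \emph{shape} is a tree $T$ with $n$ nodes, each carrying a one-word \emph{tag}. The tree is either undirected, or rooted with its edges directed towards the root. Isomorphisms must preserve tags and edge directions. A \emph{copy} of $T$ is a tree isomorphic to $T$, with arbitrary distinct one-word node identifiers, given as a list of nodes and edges in arbitrary order.
\end{definition}

The input values of a problem, such as the weights in MaxIS, are not part of the shape. An algorithm \emph{for $T$} has to work on all copies of $T$ and all input values. The main case is the one in which all tags are equal. Other tags model information that stays the same from one copy to the next, such as the element names in a document.

Our lower bounds hold for randomized algorithms with success probability $2/3$ that are \emph{non-uniform}: as in~\cite{rvw}, each machine may apply an arbitrary function to its data. Such an algorithm can have a whole shape built in. We use the two-cycle conjecture (see~\cite{rvw,ns}) for the same class of algorithms.

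\begin{conjecture}\label{conj}
For all constants $\delta<1$ and $c$ there is an $a>0$ such that the following holds for all large even $N$. Every non-uniform randomized algorithm with $N^c$ machines of local memory $N^\delta$ needs at least $a\log N$ rounds to distinguish one cycle of length $N$ from two cycles of length $N/2$.
\end{conjecture}

\subsection{Prior Work: Bounds in Terms of the Diameter}

Bateni et al.~\cite{bateni} solve dynamic programming problems in trees in $O(\log n)$ rounds. Balliu et al.~\cite{balliu} root forests and solve locally checkable labeling problems in $O(\log D)$ rounds, where $D$ is the diameter. Gupta et al.\ extend this bound to dynamic programming by means of a \emph{hierarchical clustering}. This is a sequence of $O(1)$ layers that contracts the rooted tree to one node. Each layer contracts clusters that have $O(n^\delta)$ elements, one outgoing edge, and at most one incoming edge. Nodes of degree above $n^{\delta/2}$ are first split into trees of constant depth.

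\begin{theorem}[\cite{gupta}]\label{thm:prior}
With $O(n^\delta)$ local and $O(n)$ total memory, a hierarchical clustering can be computed deterministically in $O(\log D)$ rounds. Given the clustering, every dynamic programming problem in the sense of \cite[Definition~1]{gupta} can be solved in $O(1)$ rounds, provided that no node was split or that the problem can be adapted to the splitting. MaxIS can be so adapted.
\end{theorem}

Under the two-cycle conjecture, the bound $O(\log D)$ cannot be improved as a function of $D$~\cite{balliu}. The hard instances are built from long paths, so this does not tell us whether any other given tree is hard.

\subsection{Key New Contributions: Bounds for Each Individual Tree}

The \emph{ball} $B_r(v)$ is the subtree induced by the nodes within distance $r$ of $v$. Isomorphisms of balls map center to center.

\begin{definition}[repeat radius]
For $2\le W\le n$, the \emph{repeat radius} $\rho_W(T)$ is the largest $r$ such that $T$ contains $W$ pairwise disjoint, pairwise isomorphic balls of radius $r$.
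\end{definition}

We always have $\rho_W(T)\le D/2$, and the repeat radius can be far smaller than the diameter.

\begin{theorem}[upper bound]\label{thm:upper}
Fix $0<\varepsilon<\delta<1$ and let $W=\lceil n^{\delta-\varepsilon}\rceil$. There is a deterministic algorithm with $O(n^\delta)$ local memory and $O(n^{1+\varepsilon})$ total memory that does the following for every shape $T$.
\begin{enumerate}
\item[(a)] Given any copy of $T$, it computes in $O(\log D)$ rounds a hierarchical clustering and $O(n^{1+\varepsilon})$ words of \emph{advice}. The advice depends only on $T$.
\item[(b)] Given this advice and any copy of $T$, it computes a hierarchical clustering of that copy in $O(\log(2+\rho_W(T)))$ rounds.
\end{enumerate}
The same round bounds hold for every problem covered by Theorem~\ref{thm:prior}.
\end{theorem}

\begin{theorem}[lower bound]\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix $\delta,\varepsilon,c>0$ with $\delta+\varepsilon<1$, and let $W=\lceil n^{\delta+\varepsilon}\rceil$. For every shape $T$, every algorithm for $T$ that solves MaxIS with $n^c$ machines of local memory $O(n^\delta)$ needs $\Omega(\log(2+\rho_W(T)))$ rounds. The hidden constant does not depend on $T$. The same bound holds for computing a hierarchical clustering.
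\end{theorem}

If we apply Theorem~\ref{thm:upper} with $\delta+2\varepsilon$ in place of $\delta$, the two values of $W$ agree.

\begin{corollary}[instance optimality]
Assume Conjecture~\ref{conj} and fix $\delta,\varepsilon,c>0$ with $\delta+2\varepsilon<1$. Suppose that some algorithm for $T$ solves MaxIS in $\tau$ rounds with $n^c$ machines of local memory $O(n^\delta)$. Then our algorithm, with its advice and local memory $O(n^{\delta+2\varepsilon})$, solves every problem covered by Theorem~\ref{thm:prior} on all copies of $T$ in $O(\tau)$ rounds.
\end{corollary}

For almost all trees the two bounds match with no gap in local memory, and the advice is necessary.

\begin{theorem}[random trees]\label{thm:random}
Let $T$ be a uniformly random rooted tree on $[n]=\{1,\dots,n\}$, with equal tags. Consider algorithms with polynomially many machines of local memory $O(n^\delta)$, for any constant $0<\delta<1$.
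\begin{enumerate}
\item[(a)] For every constant $0<\alpha<1$, with probability $1-o(1)$ we have $\rho_{\lceil n^\alpha\rceil}(T)=\Theta(\log n)$. Hence $O(\log\log n)$ rounds suffice for hierarchical clustering when the shape is known, and this is optimal under Conjecture~\ref{conj}.
\item[(b)] Under Conjecture~\ref{conj}, an algorithm that is chosen before $T$ is drawn needs $\Omega(\log n)$ rounds to find a hierarchical clustering with probability $2/3$ over $T$ and its own coins.
\end{enumerate}
\end{theorem}

Table~\ref{tab} gives examples. The \emph{de Bruijn caterpillar} of order $d$ is a path of $k^d$ nodes with between $1$ and $k$ leaves attached to each node, where these numbers spell a de Bruijn sequence. Any $d$ consecutive numbers identify their position on the path, so the repeat radius is $O(d)$.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Shape & $D$ & $\rho_W$ & Prior work \cite{gupta} & Known shape\\
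\midrule
Path & $n-1$ & $\Theta(n/W)$ & $O(\log n)$ & $\Theta(\log n)$\\
Complete binary tree & $\Theta(\log n)$ & $\Theta(\log n)$ & $O(\log\log n)$ & $\Theta(\log\log n)$\\
Typical random tree & $\Theta(\sqrt n)$ & $\Theta(\log n)$ & $O(\log n)$ & $\Theta(\log\log n)$\\
De Bruijn caterpillar & $\Theta(n^{d/(d+1)})$ & $O(1)$ & $O(\log n)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{Rounds for hierarchical clustering. Here $W=\lceil n^\alpha\rceil$, and $0<\alpha<1$ and $d$ are constants. The last column allows $O(n^{1+\varepsilon})$ total memory, and its lower bounds assume Conjecture~\ref{conj}.}\label{tab}
\end{table}

\subsection{Three-Step Approach}

Write $\rho=\rho_W(T)$. The algorithm has three steps.
\begin{enumerate}
\item We \textbf{color the nodes by their neighborhoods} in $O(\log(2+\rho))$ rounds. Once shallow pendant subtrees are set aside, every color class fits in one machine (Section~\ref{sec:color}).
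\item We \textbf{follow pointers with advice}, taking $n^{\Omega(1)}$ steps in $O(1)$ rounds. The advice tells the machine of a color class which other classes its members frequently lead to, and the machine fetches all of them at once. A member that leaves the fetched part has seen a rare pattern. We use that pattern as its new color, which makes its class polynomially smaller. This can happen only $O(1)$ times (Section~\ref{sec:advice}).
\item We \textbf{construct the clustering} with $O(1)$ calls to the second step (Section~\ref{sec:cluster}).
\end{enumerate}
For the lower bound, we hide a product of permutations inside the repeated balls without changing the isomorphism type of the tree (Section~\ref{sec:lower}). Subject to the conjecture and the memory gap, the two bounds say the following.
\begin{framed}
\noindent The round complexity of a tree of known shape is the logarithm of the radius of the largest neighborhood that has more disjoint occurrences than one machine can hold.
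\end{framed}

\subsection{Technicality: Memory Overhead}

Theorem~\ref{thm:prior} uses linear total memory, whereas Theorem~\ref{thm:upper} uses $O(n^{1+\varepsilon})$. We do not know whether this overhead can be removed. Our bounds also leave open the effect of balls with $n^{\delta\pm o(1)}$ occurrences. Conjecture~\ref{conj} gives no information in this range, since it concerns inputs that are polynomially larger than one machine.

\subsection{Further Discussion on Related Work}

\paragraph{Gupta et al.}
They observe that a clustering can be reused when only the input values change. This requires the nodes to keep their identities. In our terms all tags are then distinct and $\rho_W=0$. Our theorems cover every amount of identifying information, including none.

\paragraph{Optimality on every instance.}
Garay, Kutten, and Peleg~\cite{gkp} asked for distributed algorithms that are optimal on every network. Haeupler, Wajc, and Zuzic~\cite{hwz} obtained such algorithms, up to polylogarithmic factors, in the CONGEST model with a known topology. Grossman, Komargodski, and Naor~\cite{gkn} study, in the decision tree model, competitors that know the input up to isomorphism. This is the benchmark we use. We know of no earlier bounds for it in MPC. Repeated neighborhoods also appear as an obstruction in shotgun assembly~\cite{mossel}, where the goal is to recover an unknown graph from its balls.

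\paragraph{Techniques.}
We use naming by ranks~\cite{kmr}, canonical codes of rooted trees~\cite{ahu}, truncated graph exponentiation~\cite{andoni}, and tree contraction~\cite{mr}. Hajiaghayi, Knittel, Saleh, and Su~\cite{hkss} contract trees in $O(1)$ rounds in the stronger AMPC model, where machines may make adaptive queries. Section~\ref{sec:cluster} follows a similar pattern, with Section~\ref{sec:advice} replacing the adaptive queries. Lemma~\ref{lem:product} uses the speed-up argument behind the $\Omega(\log D)$ bounds of~\cite{behnezhad,coy,balliu}.

\section{Preliminaries}

Until the end of Section~\ref{sec:cluster}, let $W=\lceil n^{\delta-\varepsilon}\rceil$ and $s=\lfloor n^{\varepsilon/6}\rfloor$. We assume throughout that $n$ is large. Sorting and prefix sums take $O(1)$ deterministic rounds and linear memory~\cite{goodrich,gsz}, also for records of $O(s^3)=O(n^{\delta/2})$ words. We use them to group, aggregate, look up, and duplicate records.

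Each edge $\{u,v\}$ gives two \emph{darts}, $u\to v$ and $v\to u$, whether or not it is directed. The nodes \emph{beyond} $u\to v$ are those on the side of $v$, including $v$.

\paragraph{Canonical objects.}
An object that we compute is \emph{canonical} if every isomorphism between two copies of $T$ maps the object computed on the first to the one computed on the second, leaving names and colors unchanged.

We can \emph{name} any collection of sequences in $O(1)$ rounds, so that two sequences get the same one-word name exactly when they are equal. Cut each sequence into blocks of at most $s$ words, replace each block by its rank among the distinct blocks, and repeat a fixed number of times. The names depend only on the set of sequences, so canonical data get canonical names. A multiset is named after sorting it. The \emph{pattern} of a rooted colored tree with at most $s$ nodes is its isomorphism type, written as a canonical code of $O(s)$ words.

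\paragraph{Pointer structures.}
A \emph{pointer structure} is a set of \emph{items}, each of which has a set of items as its \emph{children}. An item with at most $s$ children knows them, and any other item knows that it has more than $s$. The \emph{unfolding} of $x$ is the rooted tree of all walks that start at $x$ and repeatedly move to a child. We write $U_j(x)$ for its truncation at depth $j$. An item is \emph{small} if its unfolding has at most $s$ nodes. To \emph{explore} the structure means that every item learns whether it is small, and every small item learns its unfolding.

\begin{lemma}\label{lem:doubling}
Suppose that there are $N$ items and that all walks have at most $h$ steps. In $O(\log(h+2))$ rounds and with $O(Ns^2)$ total memory, every item $x$ can learn all truncations $U_j(x)$ with at most $s$ nodes. In particular, we can explore the structure.
\end{lemma}
\begin{proof}
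After step $t$, item $x$ knows the largest $j\le2^t$ with $|U_j(x)|\le s$, and it knows this tree. This is immediate for $t=0$. If $j<2^t$, then $x$ is finished. Otherwise it fetches the trees held by the items at depth $2^t$. These suffice for the next step, since $|U_{2^t+i}(x)|\le s$ implies $|U_i(y)|\le s$ for each such item $y$. We stop when $2^t>h$.
\end{proof}

\paragraph{Indexings.}
An \emph{indexing} of a tree chooses a root and gives each node its parent, its number in a preorder traversal, and the size of its subtree. Each subtree is then an interval of numbers. A hierarchical clustering yields an indexing in $O(1)$ rounds \cite[Section~6.3]{gupta}. We also need the converse.

\begin{lemma}\label{lem:index}
In $O(1)$ rounds and with linear memory, we can check whether a proposed indexing is correct. Within the same bounds, a correct indexing yields the depth and the $k$th ancestor of each node for a given $k$, an indexing for any other root, and a hierarchical clustering.
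\end{lemma}
\begin{proof}
We check that the parent pointers match the edges, that the numbers form a permutation of $[n]$, and that parents precede children. We also check that each size is one plus the sizes of the children, and that the interval of each child lies in that of its parent. The interval of a node then contains all of its descendants, and by counting it contains nothing else.

The depth $d(v)$ is the number of other intervals that contain $v$, which is a prefix sum. The $k$th ancestor of $v$ is the last node of depth $d(v)-k$ before $v$, and we find it by sorting.

If $v$ has number $i$ and size $z$, the Euler tour enters $v$ at step $2i-d(v)-2$ and leaves it $2z-1$ steps later. To change the root, shift the tour cyclically. The earlier dart of each edge now points downwards, and prefix sums give the new numbers and sizes.

For the clustering, we run the construction of \cite[Section~4]{gupta} and maintain a preorder. When splitting a node, we group consecutive children and place each new node just before its first child. When contracting a cluster, we give it the position of its top node. The construction has $O(1)$ iterations, and only three of its subroutines take more than $O(1)$ rounds. The first counts the marked nodes in each subtree, which is now a prefix sum. The second gathers disjoint small subtrees, which are now intervals. The third finds the position of each node in its maximal chain of nodes with one child, within a marked subtree that contains the root. Such a chain is consecutive in the preorder of the marked nodes. So all three take $O(1)$ rounds.
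\end{proof}

\section{Coloring Nodes by Their Neighborhoods}\label{sec:color}

This section uses no advice. Fix an integer $r\ge1$. A dart is \emph{deep} if it is the first step of a path with $r$ edges. A node is \emph{inner} if at least two deep darts leave it, and \emph{outer} otherwise.

\subsection{Computing the Colors}

A ball of small radius may contain most of the tree, so we cannot gather the balls. We name their parts in order of increasing size.

\begin{lemma}\label{lem:color}
Let $2r\le\sqrt s$. In $O(\log(r+1))$ rounds and with $O(ns^3)$ total memory, we can find all deep darts and compute a canonical coloring in which nodes of the same color have isomorphic balls of radius $2r$.
\end{lemma}
\begin{proof}
The items are the pairs $(u\to v,j)$ with $0\le j<2r$. The \emph{view} of such an item is the tree of nodes beyond $u\to v$ within distance $j$ of $v$, rooted at $v$, together with the direction of the edge $\{u,v\}$ if it has one. For $j\ge1$, the children of the item are the items $(v\to w,j-1)$ with $w\ne u$. We give names to the items in phases, so that equal names imply isomorphic views.

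At the start of a phase, we compute for all $v$ and $j$ a name $M(v,j)$ for the multiset of names of the already named items $(v\to w,j)$. We label each unnamed item $(u\to v,j)$ with the tag of $v$ and the direction of the edge. If $j\ge1$, the label also contains $M(v,j-1)$ and the name of $(v\to u,j-1)$, or a blank if that item is unnamed. The label thus determines the multiset of names of the named children.

The unnamed items and their unnamed children form a pointer structure whose walks have fewer than $2r$ steps. We explore it by Lemma~\ref{lem:doubling}. Each small item is then named by the phase number and the pattern of its labeled unfolding. By induction, equal names imply isomorphic views. We compute the heights of the views at the same time. For this, the two largest heights among the named items $(v\to w,j-1)$ tell each item $(u\to v,j)$ the largest height among its named children.

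Let $b=s/(2r)\ge\sqrt s$. We claim that after phase $i$, every item whose view has fewer than $b^i$ nodes is named. This is vacuous for $i=0$. Consider such an item that is still unnamed in phase $i\ge1$. The items at any one depth of its unfolding have disjoint views, each with at least $b^{i-1}$ nodes. There are therefore fewer than $b$ of them. As there are at most $2r$ depths, the item is small, which proves the claim.

Hence all items are named after $O(1)$ phases. The color of $v$ is a name for its tag together with the final value of $M(v,2r-1)$. A dart $e$ is deep exactly when the view of $(e,r-1)$ has height $r-1$.
\end{proof}

\subsection{Sizes of the Color Classes}

The repeat radius only restricts disjoint balls, and the leaves of a star show that a color class can still be large. This does not happen for inner nodes.

\begin{lemma}\label{lem:classes}
If $r>\rho_W(T)$, then at most $6rW$ inner nodes have any given isomorphism type of ball of radius $2r$.
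\end{lemma}
\begin{proof}
Let $A$ be a nonempty set of inner nodes with the same type $B$, and fix an isomorphism $\varphi_v\colon B\to B_{2r}(v)$ for each $v\in A$. Choose two nodes $p,q$ of $B$ at distance $r$ from the center, in different branches. Root $T$ anywhere. For each $v$, at most one branch starts with the parent of $v$, so $\varphi_v(p)$ or $\varphi_v(q)$ is a descendant of $v$. By symmetry, assume that $\varphi_v(p)$ is a descendant for at least half of the nodes $v\in A$. Among these nodes, keep a largest subset $A'$ whose depths are congruent modulo $2r+1$. Then $|A'|\ge|A|/(4r+2)$.

For $v\in A'$, the ball $B_r(\varphi_v(p))$ lies inside $B_{2r}(v)$, so all these balls are isomorphic. It also lies in the subtree of $v$, between depths $d(v)$ and $d(v)+2r$. Two nodes of $A'$ with the same depth have disjoint subtrees, and two with different depths give disjoint ranges of depths. The balls are therefore disjoint. Since $r>\rho_W(T)$, we get $|A'|<W$ and $|A|\le6rW$.
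\end{proof}

\section{Following Pointers with Advice}\label{sec:advice}

We now show that with small color classes and a known shape, exploration takes a constant number of rounds, however long the walks are.

\subsection{Exploring a Pointer Structure}

\begin{lemma}\label{lem:advice}
Consider a canonical pointer structure with $N\le2ns$ items and a canonical coloring in which each color is used at most $sW$ times. There is advice, depending only on $T$, with which we can explore the structure in $O(1)$ rounds. If all walks have at most $h$ steps, the advice can be computed from any copy in $O(\log(h+2))$ rounds. Both procedures use $O(n^\delta)$ local memory and $O(n^{1+\varepsilon})$ total memory, including the advice.
\end{lemma}
\begin{proof}
An item is either \emph{open} or \emph{closed}, and a closed item knows its answer. Initially, we close the items with more than $s$ children, as they are not small. We work in phases with a parameter $K\ge1$, starting from $K=sW$, and maintain this invariant:
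\begin{quote}
The set of open items and their colors are canonical, and each color is used by at most $K$ open items.
\end{quote}
Each phase replaces $K$ by $K/s$. After $O(1)$ phases we have $K<1$, so all items are closed.

\emph{The advice for a phase.}
Within a phase, $U_j(x)$ refers to the colored structure formed by the open items only. Call a pair $(j,P)$ \emph{frequent} if $0\le j<s$, the pattern $P$ has at most $s$ nodes, and $U_j(x)$ has pattern $P$ for more than $K/s$ open items $x$. The advice is the sorted list of frequent pairs. By the invariant, it is the same for all copies of $T$. Without advice, we compute it by Lemma~\ref{lem:doubling} and sorting, and then continue in the same way.

\emph{Fetching.}
For a color $a$, let $Q(a)$ be the set of colors that occur in the frequent pairs whose root has color $a$. For each $j$ there are fewer than $s$ such pairs, since they are realized by disjoint sets of more than $K/s$ items of color $a$. Hence these pairs take $O(s^3)$ words, and $|Q(a)|\le s^3$.

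The \emph{record} of an open item lists the identifiers and colors of the item and its open children, in $O(s)$ words. For every $a$ with $Q(a)\ne\emptyset$, we send to one machine the frequent pairs of $a$ and the records of all open items with a color in $Q(a)$. This is $O(Ks^4)=O(Ws^5)=O(n^\delta)$ words. Such a color $a$ has more than $K/s$ items, so there are at most $Ns/K$ such colors. The total size is therefore $O(Ns^5)=O(n^{1+\varepsilon})$.

\emph{Closing or recoloring.}
Let $x$ be an open item of color $a$. Let $j\le s$ be the least depth at which $j$ and the pattern of $U_j(x)$ do not form a frequent pair. If $j=0$, then $x$ already knows $U_j(x)$. If $j\ge1$, all items in $U_{j-1}(x)$ have colors in $Q(a)$, so the machine of $a$ holds their records. By expanding one depth at a time, it finds $j$ and the tree $U_j(x)$, which has at most $s+s^2$ nodes. There are three cases.
\begin{enumerate}
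\item The tree $U_j(x)$ has more than $s$ nodes. Then $x$ is not small, and we close it.
\item The tree $U_j(x)$ has at most $s$ nodes and no node at depth $j$. Then it contains every walk from $x$ through open items. The full unfolding of $x$ is obtained by attaching the unfoldings of at most $s^2$ closed children. We look up their answers, compute the answer of $x$, and close it.
\item The tree $U_j(x)$ has at most $s$ nodes and has a node at depth $j$. Then $j<s$. Since the pair is not frequent, at most $K/s$ open items realize it. We keep $x$ open and use the name of this pair as its new color.
\end{enumerate}
All of these decisions are canonical, so the invariant holds with $K/s$. Given its advice, the phase takes $O(1)$ rounds.
\end{proof}

\subsection{Ranking Lists}

\begin{lemma}\label{lem:lists}
Consider a canonical collection of disjoint linked lists, each with at most $D$ elements and with at most $2n$ elements in total. Suppose that it has a canonical coloring in which each color is used at most $sW$ times. With advice, every element can learn the last element of its list and its distance to it in $O(1)$ rounds. The advice can be computed in $O(\log D)$ rounds. The memory bounds are those of Lemma~\ref{lem:advice}.
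\end{lemma}
\begin{proof}
Let $g(x)$ be the successor of $x$, with $g(x)=x$ for a last element. Create items $(x,i)$ for $0\le i<s$, colored by the color of $x$ together with $i$. If $i\ge1$ and $g(x)\ne x$, give $(x,i)$ the single child $(g(x),i-1)$. All items are small, and Lemma~\ref{lem:advice} gives each $x$ the elements $g(x),\dots,g^{s-1}(x)$. Replace $g$ by $g^{s-1}$, adding up the distances covered. The new function is again canonical. After $\lceil\log_{s-1}n\rceil=O(1)$ repetitions, $g(x)$ is the last element.
\end{proof}

\section{Constructing the Clustering}\label{sec:cluster}

In this section we prove Theorem~\ref{thm:upper}. By Lemma~\ref{lem:index}, it suffices to find an indexing for some root. Write $\rho=\rho_W(T)$.

\subsection{Choosing the Radius}

We try $r=2,4,16,\dots$, squaring each time. For each $r$ we apply Lemma~\ref{lem:color}, and we stop if no color is used by more than $6rW$ inner nodes. By Lemma~\ref{lem:classes}, this happens at the latest when $r>\rho$. So $r\le\max\{2,\rho^2\}$ throughout, and the trials take $O(\log(2+\rho))$ rounds in total.

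In two cases we finish by Theorem~\ref{thm:prior}. If we reach a value with $2r>\sqrt s$, then $\log n=O(\log\rho)$. If there is no inner node, then $D<2r$. In both cases $O(\log D)$ rounds are within our bound.

Otherwise, the inner nodes form a subtree $T_1$. Indeed, every dart that has an inner node beyond it is deep, because one of the two deep darts of that node points further away. Hence every node between two inner nodes is inner. For the same reason, each outer node has exactly one deep dart, which points towards $T_1$. We use it as the parent pointer.

The outer nodes form \emph{layer $0$}. Its trees have height less than $r$, so each outer node learns all its ancestors within the layer in $O(\log r)$ rounds by pointer doubling.

We color each dart of $T_1$ by the ordered pair of colors of its endpoints. The edges between two color classes, or within one class, form a forest. Hence each color is used by at most $12rW\le sW$ darts.

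\subsection{Removing Subtrees with Few Leaves}

Suppose that we have a canonical subtree $T_i$ of $T_1$. In this subsection, degrees and leaves refer to $T_i$.

If $v$ has exactly two neighbors $u$ and $w$, let $v\to w$ be the successor of $u\to v$. This arranges the darts in disjoint lists. By Lemma~\ref{lem:lists}, each dart $e$ learns the last dart $x\to y$ of its list and its distance to it. Let the children of $e$ be the darts $y\to z$ with $z\ne x$. We explore this structure by Lemma~\ref{lem:advice}.

Call a dart \emph{light} if at most $s/2$ leaves lie beyond it. The unfolding of a dart has one leaf for each leaf beyond the dart, and no node with exactly one child. So every light dart is small, and we learn which darts are light.

Suppose first that $T_i$ has more than $s$ leaves. The two darts of an edge have all leaves beyond them between them, and so do any two darts that enter the same node. Hence no edge is light in both directions, and no node is entered by two light darts. For each light dart $u\to v$, we make $u$ the parent of $v$ and move $v$ to \emph{layer $i$}. All nodes beyond a light dart are moved, and there are fewer light darts than nodes. The remaining nodes therefore form a nonempty canonical subtree $T_{i+1}$.

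If $v$ is a leaf of $T_{i+1}$ with neighbor $u$ in $T_{i+1}$, then $u\to v$ is not light. So more than $s/2$ leaves of $T_i$ lie beyond it, and these sets are disjoint for different $v$. The number of leaves thus drops by a factor of at least $s/2$.

After $O(1)$ iterations, $T_i$ has at most $s$ leaves, and hence at most $2s$ maximal unbranched paths. One machine collects their end darts, chooses a leaf (or the only node) as the root, and orients the paths. This tree is the last layer. The choice need not be canonical, as we use no advice after it.

\subsection{Numbering the Nodes}

All nodes now know their parents. Every tree of a layer $i\ge1$ consists of $O(s)$ downward paths, and each node knows its path and its position on it. The way these paths are attached to each other is known to one machine. In the last layer it was collected explicitly, and in the other layers it is the unfolding of the topmost light dart.

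Within one layer, we can therefore sum any node values over descendants or over ancestors in $O(1)$ rounds. We take prefix sums along the paths and combine the path totals of each tree on its machine. In layer $0$ we use the lists of ancestors.

We compute subtree sizes by going through the layers in increasing order. The value of a node is one plus the sizes of its children in earlier layers. We then order siblings arbitrarily and give each node an offset, equal to one plus the sizes of its earlier siblings. The preorder number of a node is the sum of the offsets on its root path, and we compute it by going through the layers in decreasing order.

This gives an indexing. After layer $0$ was prepared, we made $O(1)$ calls to Lemmas~\ref{lem:advice} and~\ref{lem:lists} and used $O(1)$ further rounds. With advice, the total is $O(\log(2+\rho))$ rounds. Without advice, all walks in our pointer structures have at most $D$ steps, so each call computes its own advice in $O(\log D)$ rounds. This proves Theorem~\ref{thm:upper}.\qed

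\section{Lower Bound for Every Tree}\label{sec:lower}

\subsection{Multiplying Permutations}

\begin{lemma}\label{lem:product}
Assume Conjecture~\ref{conj}. Fix $0<\delta<\alpha<1$, and let $W=\lceil n^\alpha\rceil$ and $3\le k\le n$. With polynomially many machines of local memory $O(n^\delta)$, computing the product of $k$ given permutations of $[W]$ takes $\Omega(\log k)$ rounds.
\end{lemma}
\begin{proof}
Suppose that it takes $\tau$ rounds. By parallel repetition and entrywise majority, we can make the error probability at most $1/n$ in $\tau+O(1)=O(\tau)$ rounds.

Let $N$ be the largest even number with $2N\le W$, and consider a two-cycle instance with $N$ nodes. Number its $2N$ darts by sorting. Let $\pi$ map each dart to the next dart in the same direction and fix the remaining elements of $[W]$. Then $\pi^{N/2}$ is the identity exactly when there are two cycles.

Let $q=\lceil k/2\rceil\ge2$. For $0\le d<q$, the permutation $\pi^{qa+d}$ is a product of $q+d\le k$ factors, each equal to $\pi^a$ or $\pi$. Following the base-$q$ digits of $N/2$, we obtain $\pi^{N/2}$ from $O(\log n/\log k)$ products. This takes $O(\tau\log n/\log k)$ rounds. The number of machines is polynomial in $N$, and the local memory is $O(N^{\delta/\alpha})$. The conjecture gives $\tau=\Omega(\log k)$.
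\end{proof}

\subsection{Hiding the Permutations in Repeated Balls}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\rho_W(T)$. We may assume that $r\ge4$. Take $W$ disjoint balls of radius $r$ that are isomorphic to a tree $B$, and write their nodes as $(x,a)$ with $x\in B$ and $a\in[W]$. The \emph{level} of $x$ is $r$ minus its distance from the center. Every edge of $B$ joins consecutive levels, and only nodes of level $0$ can have neighbors outside their own ball.

Given permutations $\sigma_2,\dots,\sigma_r$ of $[W]$, let $\sigma_1$ be the identity and define a graph $T_\sigma$ as follows. For each edge $\{x,y\}$ of $B$ with $x$ at level $j-1$ and $y$ at level $j$, and for each $a$, replace
\[
\{(x,a),(y,a)\}\qquad\text{by}\qquad\{(x,a),(y,\sigma_j(a))\}.
\]
Keep the tags, the directions, and all other edges. Consider the map that sends $(x,a)$ to $(x,\sigma_j\cdots\sigma_1(a))$ for $x$ at level $j\ge1$ and fixes all other nodes. It is an isomorphism from $T$ to $T_\sigma$. So $T_\sigma$ is a copy of $T$ for \emph{every} choice of the permutations. Each of its edges depends on at most one entry of one permutation, so a non-uniform algorithm can build it in $O(1)$ rounds.

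As $T$ is connected and $W\ge2$, the tree $B$ has a path $x_0,\dots,x_r$ with $x_j$ at level $j$. Fix $a^*\in[W]$ and assign the following weights:
\begin{itemize}
\item $(x_1,a^*)$ has weight $3$, and $(x_1,a)$ has weight $1$ for $a\ne a^*$;
\item $(x_j,a)$ has weight $4$ for $1<j<r$, and $(x_r,a)$ has weight $2$;
\item all other nodes have weight $0$.
\end{itemize}
The nodes of positive weight induce $W$ disjoint paths in $T_\sigma$. The path that starts at $(x_1,a)$ ends at $(x_r,\sigma_r\cdots\sigma_2(a))$. An optimal independent set must be optimal on each of these paths.

On one path, the weight of an independent set is twice the number of edges that it covers, corrected by $+1$ or $-1$ if it contains the first node. The correction is $+1$ exactly for $a^*$. Only the two alternating sets cover all edges. So the unique optimum is the alternating set that contains the first node if $a=a^*$, and the other alternating set if $a\ne a^*$. Consequently, exactly one of the nodes $(x_r,b)$ gets a different output from all the others, namely the one with $b=\sigma_r\cdots\sigma_2(a^*)$.

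Suppose that an algorithm for $T$ solves MaxIS in $\tau$ rounds. Run it in parallel for all $a^*$, with $O(\log n)$ repetitions each, and take majorities. This multiplies $r-1$ permutations in $O(\tau)$ rounds, and Lemma~\ref{lem:product} gives $\tau=\Omega(\log r)$. The bound for hierarchical clustering follows from Theorem~\ref{thm:prior}.
\end{proof}

\section{Further Applications: Random Trees}

We now prove Theorem~\ref{thm:random}. We use the weighted form of Cayley's formula (see, e.g.,~\cite{pitman}). Let $F$ be a rooted forest on $[n]$ with $k$ edges. Applying the formula to the components of $F$ gives
\[
\sum_{T\supseteq F}\ \prod_{v}z_v^{c_v}=(z_1+\dots+z_n)^{n-k-1}.
\]
Here the sum is over rooted trees that contain the directed edges of $F$, and $c_v$ counts the children of $v$ in $T$ that are not its children in $F$. Thus a uniformly random rooted tree contains $F$ with probability $n^{-k}$. Conditioned on this event, $(c_v)$ is distributed as the loads of $n$ bins after throwing $n-k-1$ balls.

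\subsection{Known Shape}

\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
Let $\ell=\lceil6\ln n\rceil$, and suppose that there are two disjoint isomorphic balls of radius $3\ell+2$. They contain two disjoint paths of $3\ell+2$ nodes with the same sequence of degrees in $T$. Remove from both paths the positions at which either path has its topmost node. At most three intervals remain, so one of them has at least $\ell$ positions. We obtain two disjoint directed paths of $\ell$ non-root nodes whose numbers of children agree, in the same or in the opposite order.

There are at most $2n^{2\ell}$ choices for the paths and the order, and each is present with probability $n^{-(2\ell-2)}$. Given that it is present, the values $c_v$ must agree on $\ell-2$ disjoint pairs of interior nodes. Replacing the loads by independent Poisson variables changes an upper bound on this probability by a factor of at most $e\sqrt n$ \cite[Chapter~5]{mu}. Their mean lies in $[1/2,1]$, so each takes any given value with probability at most $e^{-1/2}$. The probability of finding two such balls is therefore at most
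\[
2n^2\cdot e\sqrt n\cdot e^{-(\ell-2)/2}=o(1).
\]
So with probability $1-o(1)$ we have $\rho_W(T)=O(\log n)$ for all $W\ge2$.

For the other direction, let $\ell=\lfloor\frac{1-\alpha}2\ln n\rfloor$. Let $X$ count the nodes whose subtree is a directed path of $\ell$ nodes. These subtrees are disjoint. Writing $(n)_k=n(n-1)\cdots(n-k+1)$, we have
\[
\mathbb E[X]=\frac{(n)_\ell\,(n-\ell)^{n-\ell}}{n^{n-1}}\sim ne^{-\ell},
\qquad
\mathbb E[X(X-1)]=\frac{(n)_{2\ell}\,(n-2\ell)^{n-2\ell+1}}{n^{n-1}}\sim n^2e^{-2\ell}.
\]
Since $ne^{-\ell}\ge n^{(1+\alpha)/2}$, Chebyshev's inequality gives $X\ge\lceil n^\alpha\rceil$ with probability $1-o(1)$. Each of these subtrees is the ball of radius $\ell-1$ around its leaf, so $\rho_{\lceil n^\alpha\rceil}(T)\ge\ell-1$. The round bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Unknown Shape}

For part (b) we hide permutations in a random tree. Rewiring a tree can create cycles. We therefore rewire a random map, and rely on the small probability that the result is a tree.

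\begin{proof}[Proof of Theorem~\ref{thm:random}(b)]
Suppose that an algorithm succeeds in $\tau$ rounds. It then also finds an indexing in $O(\tau)$ rounds. Identify a rooted tree with its parent map, in which the root is a fixed point, and list its edges in the order of the children. A uniformly random map $f\colon[n]\to[n]$ is a rooted tree with probability $1/n$.

Let $W=\lceil n^{(1+\delta)/2}\rceil$ and $r=\lceil n^{(1-\delta)/6}\rceil$, so that $Wr^2=o(n)$. The \emph{trail} of $a\in[2W]$ is the sequence $a,f(a),\dots,f^r(a)$. Call $a$ \emph{good} if its trail has no repeated node and is disjoint from the other $2W-1$ trails. Call $f$ \emph{usable} if at least $W$ elements are good.

In a random rooted tree, two given trails consist of $2r+2$ distinct nodes with probability $(n-2)_{2r}\,n^{-2r}=1-O(r^2/n)$. So each $a$ is good with probability $1-o(1)$. By Markov's inequality, the tree is usable with probability $1-o(1)$.

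For a usable map $f$, let $A_0$ consist of the $W$ smallest good elements, and let $A_j=f^j(A_0)$ for $j\le r$. These sets are disjoint, and $f$ restricts to bijections $A_{j-1}\to A_j$. Suppose that we replace these by arbitrary bijections. The trails from $A_0$ remain disjoint and cover the same nodes, and no other trail changes. So the good elements and the sets $A_j$ stay the same. Such replacements therefore partition the usable maps into classes of size $(W!)^r$.

Now let $\sigma_1,\dots,\sigma_r$ be permutations of $[W]$. In one \emph{trial}, we draw $f$ uniformly and give up if it is not usable. Otherwise we draw independent uniform bijections $\beta_j\colon[W]\to A_j$ for $0\le j\le r$. We define $f'$ to be $\beta_j\sigma_j\beta_{j-1}^{-1}$ on $A_{j-1}$ for $1\le j\le r$, and equal to $f$ elsewhere. The $r$ new bijections are independent and uniform, so $f'$ is uniform in the class of $f$. Thus the trial produces each usable map with probability $n^{-n}$, whatever the $\sigma_j$ are.

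We run the algorithm on $f'$. We abort if it would exceed its bound on rounds or memory, which we can test in $O(1)$ rounds per round, and we check the output by Lemma~\ref{lem:index}. With probability at least $(2/3-o(1))/n\ge1/(2n)$, the map $f'$ is a rooted tree and the indexing is correct. In that case Lemma~\ref{lem:index} gives the $r$th ancestor of each node $\beta_0(a)$. This ancestor is $\beta_r(\sigma_r\cdots\sigma_1(a))$, so we learn the product.

Run $n^3$ trials in parallel. All of them fail with probability at most $e^{-n^2/2}$, while there are only $(W!)^r\le n^n$ inputs. Hence one choice of the maps $f$, the bijections $\beta_j$, and the coins works for all inputs. We build this choice, including the sets $A_j$, into a non-uniform algorithm. It multiplies $r$ permutations in $O(\tau)$ rounds, and Lemma~\ref{lem:product} gives $\tau=\Omega(\log r)=\Omega(\log n)$.
\end{proof}

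\section{Conclusions}

Under the non-uniform two-cycle conjecture, and up to an arbitrarily small polynomial factor in memory, the repeat radius determines the round complexity of hierarchical clustering on every tree of known shape. On almost all trees, knowing the shape makes the task exponentially faster, while without this knowledge the algorithm of Gupta et al.\ is conditionally optimal.

We leave two questions open. Can Theorem~\ref{thm:upper} be achieved with linear total memory? And can the advice be made robust, so that it remains useful for a tree that differs from the known shape in a few edges?

\end{document}
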